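\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}

\title{A Subfield Chain Approach for the Construction of MDP Convolutional Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum Distance Profile (MDP) convolutional codes have optimal column distances, but the known constructions need large fields. For $k>n-k=\delta$, Dang, Lieb, Makkonen, Soto and Sprintson completed a Cauchy matrix over $\F_q$ to a generator matrix of an $(n,k,\delta)$ MDP code over $\F_{q^d}$ with $d=\lfloor\delta^2/4\rfloor+1$. The smallest extension degree known for any general construction with $q=O(n)$ is $\lceil\delta/2\rceil$, in odd characteristic. We give an explicit completion of every Cauchy matrix, in every characteristic, whenever $d\ge4$ is a power of two and $\delta<3d$. For suitable Cauchy matrices with $q=O(n)$ we also obtain $\delta=3d$ and $d=2$. Thus fields of size $O(n^{\delta/3})$ suffice for $\delta=6,12,24,\dots$. Together with a variant of the construction, this lowers the best known exponent for three quarters of the degrees in every interval $2^j<\delta\le2^{j+1}$ with $j\ge3$. We also prove that the original sparse completion is MDP with $d=\delta$ for most choices of its parameter when $q$ is large compared to $\delta^3$.
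\end{abstract}

\section{Introduction}

A convolutional code protects a stream of data by letting each encoded block depend on the current message block and on earlier ones. In the simplest case only one earlier block is used, and the code has a $k\times n$ generator matrix $G(z)=G_0+G_1z$. The number of errors that can be corrected within a given delay is governed by the \textbf{column distances}. A code whose column distances are optimal for as long as its degree $\delta$ permits is called \textbf{Maximum Distance Profile (MDP)} \cite{GRS06}. For $k>n-k=\delta$, this means that
\begin{equation}\label{eq:sliding}
G_1^c=\begin{pmatrix}G_0&G_1\\ \mathbf 0&G_0\end{pmatrix}
\end{equation}
has no vanishing full-size minors except those forced by its zero block. By duality, these codes require the same field size as MDP codes with $n-k>k=\delta$, and we quote results for both cases together.

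MDP codes exist over sufficiently large fields \cite{HRS05}, and the problem is to make the field small. The general constructions for the above parameters work over $\F_{q^d}$ with $q=O(n)$, so the extension degree $d$ is the exponent of $n$ in the field size. Chen \cite{Chen22} obtained $d=2\delta$. Luo, Cao, Ezerman and Ling \cite{LCEL23} and Chen \cite{Chen23} reduced this to $d=\delta$. Recently, Shi, Qiu and Fang \cite{SQF26} reached $d=\lceil\delta/2\rceil$ for odd $q\ge2n-1$. They also proved the lower bound $\Omega(n^{2-2/\delta})$ on the field size for fixed $\delta\ge3$, and settled the case $\delta=2$. To our knowledge, $\lceil\delta/2\rceil$ is the best exponent known, and $\delta$ is the best known in characteristic two for $\delta\ge3$.

Dang, Lieb, Makkonen, Soto and Sprintson \cite{DLMSS25} treated the construction as a matrix completion problem. A superregular matrix $G_0$ over $\F_q$ is prescribed, a Cauchy matrix if fast encoding is wanted, and one has to find $G_1=(X~\mathbf 0_{k\times k})$ over $\F_{q^d}$. Their main theorem gives a diagonal $X$ with $d=\lfloor\delta^2/4\rfloor+1$. They conjectured that a smaller $d$ is enough and reported experiments for $d=\delta$. Completions of Vandermonde matrices with $d=\delta\in\{2,3\}$ were later given in \cite{DLSS26}.

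Our main result, Theorem~\ref{thm:main}, solves the completion problem for Cauchy matrices with $d$ as small as $\delta/3$. Every Cauchy matrix has an explicit completion over $\F_{q^d}$ if $d\ge4$ is a power of two and $\delta<3d$. If we may choose the Cauchy matrix, still with $q=O(n)$, then for all $t\ge1$ we obtain
\[
\delta\le3d\quad\text{for }d=2^t,\qquad\text{and}\qquad
\delta\le\tfrac73d\quad\text{for }d=3\cdot2^t\text{ and odd }q.
\]
For example, the field size drops from $O(n^3)$ to $O(n^2)$ for $\delta=6$, and from $O(n^{12})$ to $O(n^8)$ for $\delta=24$; see Table~\ref{tab}. The exponent is smaller than $\lceil\delta/2\rceil$ for $\delta=5,6$ and whenever $2^j<\delta\le\frac74\cdot2^j$ with $j\ge3$. For the other degrees we do not improve on \cite{SQF26} in odd characteristic. In characteristic two we improve the exponent for every $\delta\ge3$.

Several tools that we use appear in \cite{SQF26}: reading a vanishing minor as a congruence between two polynomials $A,B$ with prescribed zeros, counting the zeros of a polynomial such as $A^\sigma B-AB^\sigma$ for a field automorphism $\sigma$, and selecting evaluation points by a quadratic character or a trace. We add two ingredients. The first is a chain of subfields, in which every step roughly doubles the number of common zeros that $A$ and $B$ must have. On its own this leads to $\delta\approx2d$. The second is a condition at a double point, which gives two common zeros in the first step instead of one. The later steps multiply this gain and give $\delta\approx3d$.

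Section~\ref{sec:pre} recalls the definitions and translates the completion problem into a problem on polynomials. Section~\ref{sec:ex} shows that the diagonal completion of \cite{DLMSS25} usually works with $d=\delta$. Section~\ref{sec:construct} contains the main construction, and Section~\ref{sec:comp} bounds its encoding complexity.

\section{Preliminaries}\label{sec:pre}

We write $[n]=\{1,\dots,n\}$, and $M_S$ for the submatrix of $M$ with column set $S$. The formal derivative of a polynomial $f$ is $f'$. Field automorphisms act on polynomials coefficientwise.

\begin{definition}
An $(n,k,\delta)$ \textbf{convolutional code} over a finite field $E$ is the $E[z]$-module spanned by the rows of a matrix $G(z)\in E[z]^{k\times n}$ of rank $k$ whose full-size minors have maximal degree $\delta$. The matrix is \textbf{left prime} if these minors have no common factor. The \textbf{$j$-th column distance} $d_j^c$ is the least Hamming weight of $(v_0,\dots,v_j)$ over all codewords $\sum_tv_tz^t$ with $v_0\ne0$. The code is \textbf{MDP} if $d_L^c=(n-k)(L+1)+1$ for $L=\lfloor\delta/k\rfloor+\lfloor\delta/(n-k)\rfloor$.
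\end{definition}

From now on we assume $k>n-k=\delta\ge3$, so that $L=1$. A full-size minor of the matrix \eqref{eq:sliding} is \textbf{non-trivial} if it uses at most $k$ of the first $n$ columns.

\begin{theorem}[\cite{GRS06}]\label{thm:crit}
Let $G(z)=G_0+G_1z$ be a left prime generator matrix of an $(n,k,\delta)$ code. The code is MDP if and only if all non-trivial minors of $G_1^c$ are nonzero. In that case its dual is an $(n,n-k,\delta)$ MDP code.
\end{theorem}

Throughout, $G_0\in\F_q^{k\times n}$ is a \textbf{Cauchy matrix}: its $(i,j)$ entry is $1/(\alpha_j-\beta_i)$ for distinct elements $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_k$ of $\F_q$. Such a matrix exists whenever $q\ge n+k$, and it is superregular, meaning that all its minors are nonzero. We put $E=\F_{q^d}$.

\begin{definition}
A matrix $X\in E^{k\times\delta}$ is a \textbf{completion} of $G_0$ if all non-trivial minors of $G_1^c$ are nonzero for $G_1=(X~\mathbf 0_{k\times k})$.
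\end{definition}

\begin{lemma}\label{lem:param}
If $X$ is a completion of $G_0$, then $\rk(G_1)=\delta$, and $G(z)=G_0+G_1z$ is left prime and generates an $(n,k,\delta)$ MDP code.
\end{lemma}

\begin{proof}
The last $k$ columns of $G(z)$ form a constant invertible matrix, so $G(z)$ is left prime. Only $\delta$ columns involve $z$, so the degree is at most $\delta$. Take $T\subseteq[n]\setminus[\delta]$ with $|T|=k-\delta$. The non-trivial minor of $G_1^c$ on the columns in $T$ and the last $n$ columns equals
\[
\det\big((G_0)_T~X\big)\cdot\det\big((G_0)_{[n]\setminus[\delta]}\big).
\]
Hence the first factor is nonzero, and $\rk(X)=\delta$. Up to sign, this factor is the coefficient of $z^\delta$ in $\det(G(z)_{[\delta]\cup T})$. So the degree is $\delta$, and Theorem~\ref{thm:crit} applies.
\end{proof}

We next describe the kernel of $G_1^c$ by polynomials. Let $\PP_m$ be the space of polynomials in $E[x]$ of degree less than $m$, and put
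\[
f_I=\prod_{j\in I}(x-\alpha_j)\ \ \text{for }I\subseteq[n],\qquad
\Phi=f_{[n]},\qquad \Pi=\prod_{i=1}^k(x-\beta_i),\qquad
\nu_j=\frac{\Pi(\alpha_j)}{\Phi'(\alpha_j)}\in\F_q^*.
\]
For $f\in E(x)$ whose finite poles lie among the $\beta_i$, let $\ev(f)$ be the column vector $(\nu_jf(\alpha_j))_{j\in[n]}$. The $i$-th entry of $G_0\ev(f)$ is the sum of the residues of $\Pi f/((x-\beta_i)\Phi)$ at $\alpha_1,\dots,\alpha_n$. Suppose that $f$ has degree less than $\delta$, where the degree of a fraction is that of the numerator minus that of the denominator. Then this function has degree at most $k+\delta-2-n=-2$, so its residues at finite points sum to zero. Therefore
\begin{equation}\label{eq:res}
\big(G_0\ev(f)\big)_i=-\sum_{l=1}^k\Res_{x=\beta_l}\frac{\Pi f}{(x-\beta_i)\Phi}.
\end{equation}
In particular $G_0\ev(A)=0$ for $A\in\PP_\delta$. Comparing dimensions, the kernel of $G_0$ in $E^n$ is $\ev(\PP_\delta)$.

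Let $p$ be a product of $\delta$ factors of the form $x-\beta_i$, with repetitions allowed, and let $\varphi\colon\PP_\delta\to\PP_\delta$ be an $E$-linear bijection. Let $e_1,\dots,e_\delta\in\PP_\delta$ be the Lagrange basis for the points $\alpha_1,\dots,\alpha_\delta$. We define $X_\varphi\in E^{k\times\delta}$ as the matrix with columns
\begin{equation}\label{eq:X}
-\nu_j^{-1}\,G_0\ev\big(\varphi(e_j)/p\big),\qquad j\in[\delta].
\end{equation}
The next lemma is the counterpart, for a prescribed $G_0$ and an arbitrary $\varphi$, of the first step in the proof of \cite[Lemma~III.3]{SQF26}.

\begin{lemma}\label{lem:poly}
If $X_\varphi$ is not a completion of $G_0$, then there are $I,J\subseteq[n]$ with $|I|+|J|=2\delta$ and nonzero polynomials $A\in\PP_\delta$, $B\in\PP_{2\delta}$ such that
\[
f_I\mid A,\qquad f_J\mid B,\qquad B\equiv\varphi(A)\pmod p.
\]
\end{lemma}

\begin{proof}
Take a vanishing non-trivial minor. Let $J\subseteq[n]$ and $I\subseteq[n]$ index the columns that it omits from the first and the second half of $G_1^c$, respectively. Then $|I|+|J|=2\delta$ and $|J|\ge\delta$. There are $w_0,w_1\in E^n$, not both zero, such that $w_0$ vanishes on $J$, $w_1$ vanishes on $I$, and
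\[
G_0w_0+G_1w_1=0,\qquad G_0w_1=0.
\]
The second equation gives $w_1=\ev(A)$ with $A\in\PP_\delta$. Since $A=\sum_{j\in[\delta]}A(\alpha_j)e_j$, definition \eqref{eq:X} yields $G_1w_1=-G_0\ev(\varphi(A)/p)$. Hence $w_0-\ev(\varphi(A)/p)=\ev(C)$ for some $C\in\PP_\delta$. That is, $w_0=\ev(B/p)$ for $B=\varphi(A)+pC$. The zeros of $w_1$ and $w_0$ give $f_I\mid A$ and $f_J\mid B$.

If $A=0$, then $C$ has $|J|\ge\delta$ roots, so $C=0$ and $w_0=w_1=0$. Thus $A\ne0$. The remainder $\varphi(A)$ of $B$ modulo $p$ is then nonzero, so $B\ne0$.
\end{proof}

\section{Existence of diagonal completions of extension degree $\delta$}\label{sec:ex}

The completion in \cite{DLMSS25} is
\[
X(\theta)=\begin{pmatrix}\diag(\theta,\theta^2,\dots,\theta^\delta)\\ \mathbf 0_{(k-\delta)\times\delta}\end{pmatrix}.
\]
The experiments reported there suggest that most $\theta$ of degree $\delta$ over $\F_q$ give an MDP code. We prove this for $q$ large compared to $\delta^3$. The reason is that, for a Cauchy matrix, many minors impose the same condition on $\theta$.

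\begin{theorem}\label{thm:diag}
For every Cauchy matrix $G_0$ and every $d$, the number of $\theta\in\F_{q^d}^*$ for which $X(\theta)$ is not a completion of $G_0$ is at most
\[
\frac{\delta^3-\delta}{6}\cdot\frac{q^\delta-1}{q-1}.
\]
In particular, for $d=\delta$ the proportion of such $\theta$ is at most $(\delta^3-\delta)/(6(q-1))$, and for $d=\delta+2$ some $X(\theta)$ is always a completion.
\end{theorem}

\begin{proof}
Let $p=\prod_{i\in[\delta]}(x-\beta_i)$ and $B\in\PP_\delta$. By \eqref{eq:res}, the $i$-th entry of $G_0\ev(B/p)$ is zero for $i>\delta$. For $i\le\delta$ it is $-\gamma_iB(\beta_i)$, where $\gamma_i=(\Pi/p)(\beta_i)/\Phi(\beta_i)\in\F_q^*$. Hence $X(\theta)=X_\varphi$ for the bijection $\varphi$ defined by
\[
\varphi(A)(\beta_i)=\nu_i\gamma_i^{-1}\theta^iA(\alpha_i),\qquad i\in[\delta].
\]
Suppose that $X(\theta)$ is not a completion. Take $A=f_Ia$ and $B=f_Jb$ from Lemma~\ref{lem:poly}, and let $s=\delta-|I|$. Then $\deg a<s$ and $\deg b<\delta-s$, so $1\le s\le\delta-1$. Moreover,
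\[
b(\beta_i)=\theta^iu_i\,a(\alpha_i)\quad\text{for }i\in[\delta],\qquad\text{where}\quad
u_i=\frac{\nu_if_I(\alpha_i)}{\gamma_if_J(\beta_i)}\in\F_q .
\]
This is a square homogeneous system in the coefficients of $a$ and $b$, so its determinant vanishes. By Laplace expansion, $\theta$ is a root of
\[
D_{s,u}(z)=\sum_{S\subseteq[\delta],\,|S|=s}\pm V(\alpha_i:i\in S)\,V(\beta_i:i\in[\delta]\setminus S)\prod_{i\in S}u_iz^i,
\]
where $V$ denotes the Vandermonde determinant.

At most $|I|$ of the $u_i$ vanish, so at least $s$ are nonzero. The $s$ smallest indices with $u_i\ne0$ give the unique nonzero term of lowest degree, and therefore $D_{s,u}\ne0$. Any two exponents $\sum_{i\in S}i$ differ by at most $s(\delta-s)$, so $D_{s,u}$ has at most $s(\delta-s)$ nonzero roots. These roots depend only on $s$ and on the line spanned by $u$ in $\F_q^\delta$. There are $(q^\delta-1)/(q-1)$ lines, and $\sum_{s=1}^{\delta-1}s(\delta-s)=(\delta^3-\delta)/6$. This proves the bound. Since $q\ge n+k>3\delta$, the bound is less than $q^{\delta+2}-1$.
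\end{proof}

\section{Construction}\label{sec:construct}

In this section we allow $X$ to be non-diagonal and obtain explicit completions over much smaller fields. We call $d$ \textbf{admissible} if, for some $t\ge1$, either $d=2^t$, or $d=3\cdot2^t$ and $q$ is odd. For admissible $d$ put
\[
\Delta(d)=\begin{cases}3d&\text{if }d=2^t,\\ 7d/3&\text{if }d=3\cdot2^t,\end{cases}
\]
and assume $\delta\le\Delta(d)$. Consider the chain of fields
\[
E=K_0\supset K_1\supset\dots\supset K_m=\F_q
\]
in which every step has degree two, except that $[K_1:K_2]=3$ if $3\mid d$. Define
\[
c_1=3,\qquad c_{r+1}=\begin{cases}2c_r&\text{if }[K_r:K_{r+1}]=2,\\ 2c_r+1&\text{if }[K_r:K_{r+1}]=3,\end{cases}\qquad 1\le r<m.
\]
This sequence is $3,6,12,\dots$ or $3,7,14,\dots$, and in both cases $2c_m=\Delta(d)$.

Choose $\xi\in E\setminus K_1$, $\rho\in K_1$, and multipliers $\mu_3,\dots,\mu_{2c_m}$ with
\begin{equation}\label{eq:mu}
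\mu_i\in K_r\setminus K_{r+1}\ \ \text{if }c_r\le i<c_{r+1},\ 1\le r<m,
\qquad\quad \mu_i\in\F_q^*\ \ \text{if }i\ge c_m.
\end{equation}
If $3\mid d$, we specify two of them further. Let $R=\prod_{7\le i\le\delta}(x-\beta_i)$, take $\zeta\in K_1\setminus K_2$ and a nonsquare $\eta$ of $K_2$, and set
\begin{equation}\label{eq:cubic}
\mu_3=R(\beta_3)\zeta,\qquad \mu_4=\eta R(\beta_4)\zeta .
\end{equation}

A bar denotes the nontrivial automorphism of $E$ over $K_1$. Let
\[
p=(x-\beta_1)^2\prod_{i=3}^\delta(x-\beta_i).
\]
For $A\in\PP_\delta$, let $\varphi(A)$ be the unique $B\in\PP_\delta$ with
\begin{align}
B(\beta_1)&=\xi A(\beta_1),\qquad B'(\beta_1)=\bar\xi A'(\beta_1)+\rho\xi A(\beta_1),\label{eq:double}\\
B(\beta_i)&=\mu_iA(\beta_i)\qquad\text{for }3\le i\le\delta.\label{eq:simple}
\end{align}
In any characteristic, the values $B(\beta_1),B'(\beta_1),B(\beta_3),\dots,B(\beta_\delta)$ are coordinates on $E[x]/(p)\cong\PP_\delta$. In these coordinates $\varphi$ is triangular with nonzero diagonal entries, so it is a bijection. For a polynomial $B$ of any degree, $B\equiv\varphi(A)\pmod p$ is equivalent to \eqref{eq:double} and \eqref{eq:simple}. Our completion is the matrix $X_\varphi$ of \eqref{eq:X}.

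For $I,J\subseteq[n]$ put
\[
F=f_If_J\prod_{i=3}^\delta(x-\beta_i)\in\F_q[x],\qquad
y_i=\frac{f_I(\beta_i)}{f_J(\beta_i)}\in\F_q^*\quad\text{for }i\in[k].
\]
We need the following conditions to hold for all $I,J$ with $|I|+|J|=2\delta$.
\begin{itemize}
\item[(C1)] $\rho\ne F'(\beta_1)/F(\beta_1)$.
\item[(C2)] If $3\mid d$, then $y_3/y_4$ is a square in $K_1$.
\item[(C3)] If $\delta=\Delta(d)$, then $\mu_{\delta-1}y_{\delta-1}\ne\mu_\delta y_\delta$.
\end{itemize}
We show first that these conditions are sufficient, and afterwards how to meet them.

Suppose that $X_\varphi$ is not a completion, and let $I,J,A,B$ be as in Lemma~\ref{lem:poly}. Write
\begin{equation}\label{eq:factor}
A=f_I\,g\,a,\qquad B=f_J\,g\,b
\end{equation}
with nonzero $g,a,b\in E[x]$, where $a$ is monic and coprime to $b$. Since $\deg A+\deg B\le3\delta-2$, we have
\begin{equation}\label{eq:deg}
\deg a+\deg b\le\delta-2-2\deg g .
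\end{equation}
A rational function has a unique reduced form with monic denominator. Hence any automorphism of the coefficient field that fixes $b/a$ fixes both $a$ and $b$.

\begin{lemma}\label{lem:double}
If (C1) holds, then $a,b\in K_1[x]$ and $(x-\beta_1)^2\mid g$.
\end{lemma}

\begin{proof}
Let $W=\bar AB-A\bar B$. As $f_I,f_J\in\F_q[x]$, their product divides $W$. All multipliers lie in $K_1$, so \eqref{eq:simple} gives $W(\beta_i)=0$ for $3\le i\le\delta$. Thus $F\mid W$. Since $\deg W\le3\delta-2=\deg F$, we have $W=\kappa F$ for some $\kappa\in E$.

Put $A_0=A(\beta_1)$ and $A_1=A'(\beta_1)$. By \eqref{eq:double},
\begin{align*}
W(\beta_1)&=(\xi-\bar\xi)A_0\bar A_0,\\
W'(\beta_1)&=\bar A_1\xi A_0+\bar A_0(\bar\xi A_1+\rho\xi A_0)-A_1\bar\xi\bar A_0-A_0(\xi\bar A_1+\rho\bar\xi\bar A_0)\\
&=\rho(\xi-\bar\xi)A_0\bar A_0 .
\end{align*}
So $\kappa F'(\beta_1)=\rho\kappa F(\beta_1)$, and (C1) forces $\kappa=0$. Hence conjugation fixes $B/A$ and therefore $b/a$. This gives $a,b\in K_1[x]$.

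The values $\lambda_A=(f_Ia)(\beta_1)$ and $\lambda_B=(f_Jb)(\beta_1)$ lie in $K_1$. They are not both zero, because $a$ and $b$ are coprime. As $\xi,\bar\xi\notin K_1$, both $\lambda_B-\xi\lambda_A$ and $\lambda_B-\bar\xi\lambda_A$ are nonzero. The first equation in \eqref{eq:double} reads $g(\beta_1)(\lambda_B-\xi\lambda_A)=0$, so $g(\beta_1)=0$. The second equation then becomes $g'(\beta_1)(\lambda_B-\bar\xi\lambda_A)=0$, so $g'(\beta_1)=0$.
\end{proof}

The next lemma looks at the smallest field of the chain that contains the coefficients of $a$ and $b$. Multipliers outside this field force zeros of $g$, which lower the degrees of $a$ and $b$. With these lower degrees, the remaining equations force $a$ and $b$ into the next smaller field.

\begin{lemma}\label{lem:chain}
If (C1), (C2) and (C3) hold, then $X_\varphi$ is a completion of $G_0$.
\end{lemma}

\begin{proof}
Assume the contrary and use the notation of \eqref{eq:factor}. Let $r\le m$ be the largest index with $a,b\in K_r[x]$. By Lemma~\ref{lem:double}, $r\ge1$. Let
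\[
U=\{i: 3\le i\le\delta,\ g(\beta_i)\ne0\}.
\]
Then \eqref{eq:simple} gives
\begin{equation}\label{eq:interp}
b(\beta_i)=\mu_iy_i\,a(\beta_i)\qquad\text{for }i\in U.
\end{equation}
Here $a(\beta_i)\ne0$, since $a$ and $b$ are coprime. So $\mu_i\in K_r$, and $i\ge c_r$ by \eqref{eq:mu}. Thus $U\subseteq\{c_r,\dots,\delta\}$.

By Lemma~\ref{lem:double}, $\deg g\ge2+(\delta-2-|U|)=\delta-|U|$. With \eqref{eq:deg} this gives $0\le\deg a+\deg b\le2|U|-\delta-2$. In particular $U$ is nonempty, so $\delta\ge c_r$ and $|U|\le\delta-c_r+1$. We conclude that
\begin{equation}\label{eq:key}
\deg a+\deg b\le|U|-c_r-1,\qquad\text{with equality only if }U=\{c_r,\dots,\delta\}.
\end{equation}

First suppose that $r=m$. Then
\[
0\le\deg a+\deg b\le|U|-c_m-1\le\delta-2c_m\le0 .
\]
Hence $\delta=\Delta(d)$, both $a$ and $b$ are constant, and $\delta-1,\delta\in U$. Now \eqref{eq:interp} gives $\mu_{\delta-1}y_{\delta-1}=b/a=\mu_\delta y_\delta$, which contradicts (C3).

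Now suppose that $r<m$. Let $Q=|K_{r+1}|$, and let $\sigma$ be the automorphism $\lambda\mapsto\lambda^Q$ of $K_r$. The polynomial
\[
W=a^\sigma b-ab^\sigma
\]
is nonzero, since otherwise $\sigma$ would fix $b/a$ and we would have $a,b\in K_{r+1}[x]$. As $\beta_i,y_i\in\F_q$, equation \eqref{eq:interp} yields
\begin{equation}\label{eq:W}
W(\beta_i)=(\mu_i-\mu_i^Q)\,y_i\,a(\beta_i)^{Q+1}\qquad\text{for }i\in U.
\end{equation}
This vanishes for every $i\in U$ with $i\ge c_{r+1}$. Together with \eqref{eq:key}, we obtain
\begin{equation}\label{eq:squeeze}
|U|-(c_{r+1}-c_r)\le\deg W\le\deg a+\deg b\le|U|-c_r-1 .
\end{equation}
So $c_{r+1}\ge2c_r+1$, which is false if $[K_r:K_{r+1}]=2$.

The remaining case is $3\mid d$ and $r=1$, where $c_1=3$ and $c_2=7$. Equality then holds throughout \eqref{eq:squeeze}. By \eqref{eq:key}, $U=\{3,\dots,\delta\}$, and so $\deg W=\delta-6$. It follows that $\delta\ge6$ and $W=\kappa R$ with $\kappa\in K_1^*$. Substituting \eqref{eq:cubic} into \eqref{eq:W} for $i=3,4$ gives
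\[
(\zeta-\zeta^Q)\,y_3\,a(\beta_3)^{Q+1}=\kappa=\eta\,(\zeta-\zeta^Q)\,y_4\,a(\beta_4)^{Q+1}.
\]
The exponent $Q+1$ is even, so (C2) implies that $\eta$ is a square in $K_1$. This is impossible, because a nonsquare of $K_2$ remains a nonsquare in an extension of degree three.
\end{proof}

\begin{theorem}\label{thm:main}
Let $k>n-k=\delta\ge3$ and let $d$ be admissible.
\begin{itemize}
\item[(a)] If $4\mid d$ and $\delta<\Delta(d)$, then every Cauchy matrix $G_0\in\F_q^{k\times n}$ has a completion over $\F_{q^d}$. Namely, $X_\varphi$ is a completion for every choice of the above parameters with $\rho\notin\F_q$.
\item[(b)] Let $\delta\le\Delta(d)$. Let $q$ be odd or a power of $4$, and put $h=2$ or $h=3$, respectively. If $q>h(\ell+1)n$, where $\ell$ is the characteristic of $\F_q$, then some Cauchy matrix $G_0\in\F_q^{k\times n}$ has a completion $X_\varphi$ over $\F_{q^d}$.
\end{itemize}
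In both cases $G_0+(X_\varphi~\mathbf 0_{k\times k})z$ generates an $(n,k,\delta)$ MDP code over $\F_{q^d}$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:param} and~\ref{lem:chain}, it suffices to verify (C1)--(C3).

(a) The degree $[K_1:\F_q]=d/2$ is even. So there is $\rho\in K_1\setminus\F_q$, and any such $\rho$ satisfies (C1) because $F'(\beta_1)/F(\beta_1)\in\F_q$. Also, every element of $\F_q$ is a square in $K_1$, which gives (C2). Condition (C3) is void.

(b) Let $H$ be the subgroup of index $h$ in $\F_q^*$, so that $|H|\ge(\ell+1)n$. Choose any distinct $\beta_1,\dots,\beta_k\in\F_q$ and let
\[
\Omega=\Big\{\alpha\in\F_q\setminus\{\beta_1,\dots,\beta_k\}:\ \frac{\beta_{\delta-1}-\alpha}{\beta_\delta-\alpha}\in H\Big\}.
\]
As $\alpha$ runs through $\F_q\setminus\{\beta_\delta\}$, the fraction takes every value other than $1$ exactly once. Hence $|\Omega|\ge|H|-1-k\ge\ell n$. Let $\Tr$ be the trace from $\F_q$ to $\F_\ell$. By the pigeonhole principle, we can choose distinct $\alpha_1,\dots,\alpha_n\in\Omega$ such that
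\begin{itemize}
\item if $d=2$, then $\Tr\big(1/(\beta_1-\alpha_j)\big)$ has the same value $\tau$ for all $j$;
\item if $d=6$, then $(\beta_3-\alpha_j)/(\beta_4-\alpha_j)$ has the same quadratic character in $\F_q$ for all $j$.
\end{itemize}

If $d>2$, any $\rho\in K_1\setminus\F_q$ satisfies (C1). If $d=2$, then $K_1=\F_q$, and
\[
\Tr\frac{F'(\beta_1)}{F(\beta_1)}=2\delta\tau+\sum_{i=3}^\delta\Tr\frac1{\beta_1-\beta_i}
\]
does not depend on $I$ and $J$. Any $\rho\in\F_q$ with a different trace satisfies (C1).

Condition (C2) is void for $d=2$ and holds as in (a) if $4\mid d$. For $d=6$, the quotient $y_3/y_4$ is a product of $2\delta$ elements of $\F_q^*$ with the same quadratic character, so it is a square.

Finally, $y_{\delta-1}/y_\delta\in H$ by the definition of $\Omega$. If $\delta=\Delta(d)$, then $\delta-1\ge c_m$, so \eqref{eq:mu} allows $\mu_{\delta-1}=1$ and $\mu_\delta\in\F_q^*\setminus H$. This gives (C3).
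\end{proof}

\begin{corollary}\label{cor}
Fix a prime $\ell$ and $\delta\ge3$. Let $t\ge1$, and let either $d=2^t\ge\delta/3$, or $d=3\cdot2^t\ge3\delta/7$ with $\ell$ odd. For every $n>2\delta$ there are $(n,n-\delta,\delta)$ and $(n,\delta,\delta)$ MDP codes over a field of characteristic $\ell$ and size $O(n^d)$.
\end{corollary}

\begin{proof}
The least power $q$ of $\ell$ allowed in Theorem~\ref{thm:main}(b) is $O(n)$. This gives the first code. The second is its dual, by Lemma~\ref{lem:param} and Theorem~\ref{thm:crit}.
\end{proof}

\begin{remark}
In every characteristic, Corollary~\ref{cor} gives an exponent $d\le2\delta/3$ for all $\delta\ge3$, and $d=\delta/3$ for $\delta=3\cdot2^t$ with $t\ge1$. If $2^j<\delta\le\frac32\cdot2^j$ with $j\ge2$, we can take $d=2^{j-1}$. If $\frac32\cdot2^j<\delta\le\frac74\cdot2^j$ with $j\ge3$, we can take $d=3\cdot2^{j-2}$ in odd characteristic. In both ranges $d<\delta/2$. For $\delta=6$, the lower bound of \cite{SQF26} and Corollary~\ref{cor} place the least possible field size between $\Omega(n^{5/3})$ and $O(n^2)$. We do not know whether the exponent $\delta/3+O(1)$ can be reached for all $\delta$.
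\end{remark}

\begin{remark}
The main theorem of \cite{DLMSS25} holds for all superregular matrices, whereas our proofs use the Cauchy structure. Its matrix $G_1$ has only $\delta$ nonzero entries. Theorem~\ref{thm:diag} keeps this property and Theorem~\ref{thm:main} does not. Multiplication by $X_\varphi$ is nevertheless fast, as we show next.
\end{remark}

\section{Computational complexity}\label{sec:comp}

At time $j$ the encoder computes $u_jG_0+u_{j-1}G_1$ from two message blocks $u_{j-1},u_j\in E^k$. Let $T(n)\ge n$ bound the number of operations in $\F_q$ needed to multiply a vector over $\F_q$ by a Cauchy matrix with at most $n$ rows and columns. By fast summation of fractions and multipoint evaluation \cite[Chapter~10]{GG13}, one can take $T(n)=O(\mathsf M(n)\log n)$, where $\mathsf M(n)$ is the cost of multiplying two polynomials of degree $n$.

\begin{theorem}
For the codes of Theorem~\ref{thm:main}, each encoding step can be carried out with $O(d\,T(n))$ operations in $\F_q$ and $\delta+1$ multiplications in $\F_{q^d}$.
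\end{theorem}

\begin{proof}
We use the coordinates $\big(B(\beta_1),B'(\beta_1),B(\beta_3),\dots,B(\beta_\delta)\big)$ on $\PP_\delta$. By \eqref{eq:X}, $X_\varphi=MYN$. Here $M\in\F_q^{k\times\delta}$ is the matrix of $B\mapsto G_0\ev(B/p)$, $Y$ is the matrix of $\varphi$, and the $j$-th column of $N\in\F_q^{\delta\times\delta}$ consists of the coordinates of $-\nu_j^{-1}e_j$.

By \eqref{eq:res}, the first entry of $G_0\ev(B/p)$ depends only on $B(\beta_1)$ and $B'(\beta_1)$. The $i$-th entry depends only on $B(\beta_1)$ and $B(\beta_i)$ if $3\le i\le\delta$, and the other entries depend only on $B(\beta_1)$. So $M$ has at most $2k$ nonzero entries. The matrix $Y$ is diagonal apart from one entry. Finally,
\[
e_j(\beta_i)=\frac{f_{[\delta]}(\beta_i)}{f_{[\delta]}'(\alpha_j)\,(\beta_i-\alpha_j)},
\]
so $N$ without its second row is a Cauchy matrix with rescaled rows and columns.

Multiplying a vector over $E$ by a matrix over $\F_q$ amounts to $d$ such products over $\F_q$. Hence the multiplications by $G_0$, $M$ and $N$, and all additions, take $O(d\,T(n))$ operations in $\F_q$. The matrix $Y$ accounts for the at most $\delta+1$ multiplications in $E$.
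\end{proof}

An encoding step in \cite{DLMSS25} consists of $d$ Cauchy products over $\F_q$ and $\delta$ multiplications in $\F_{q^d}$. Up to a constant factor, our cost is the same function of $d$. For the same Cauchy matrix and $\delta\ge6$, Theorem~\ref{thm:main}(a) replaces $d=\lfloor\delta^2/4\rfloor+1$ by some $d\le2\delta/3$.

\begin{table}[t]
\centering
\begin{tabular}{l|cccccccccc}
$\delta$ & 5 & 6 & 8 & 12 & 14 & 16 & 24 & 28 & 30 & 48\\ \hline
\cite{DLMSS25} & 7 & 10 & 17 & 37 & 50 & 65 & 145 & 197 & 226 & 577\\
\cite{LCEL23,Chen23} & 5 & 6 & 8 & 12 & 14 & 16 & 24 & 28 & 30 & 48\\
\cite{SQF26}, odd $q$ & 3 & 3 & 4 & 6 & 7 & 8 & 12 & 14 & 15 & 24\\ \hline
Theorem~\ref{thm:main}, odd $q$ & 2 & 2 & 4 & 4 & 6 & 8 & 8 & 12 & 16 & 16\\
Theorem~\ref{thm:main}, even $q$ & 2 & 2 & 4 & 4 & 8 & 8 & 8 & 16 & 16 & 16
\end{tabular}
\caption{Extension degrees $d$ of $(n,n-\delta,\delta)$ MDP codes over $\F_{q^d}$ with $q=O(n)$.}
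\label{tab}
\end{table}

\end{document}
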